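# How Cold Must Simulated Annealing Be in Wireless Networks with Message Drops?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing (SA) suits large wireless networks because its steady-state loss per link is $O(1/\beta)$ at inverse temperature $\beta$, whatever the number $n$ of links. The rapid SA (RSA) algorithm of Kwak and Shroff copes with dropped messages by substituting pessimistic bounds for them, and on a fixed network it becomes optimal as $\beta\to\infty$. We ask how large $\beta$ must be, and show that the worst-case answer is $2^{\Theta(n)}$. We construct SINR networks with two neighbors per link, eight power levels and unit weights on which RSA loses a constant amount per link at *every* $\beta\le 2^{n/9}$. This holds for every drop probability in $(0,1)$, even with the tightest valid bounds. We also construct a ring of identical links on which the loss per link tends to $0$ if $\beta\to\infty$ first, and to $1$ if $n\to\infty$ first. The cause is a weak circulation among power levels, which is created by the drops and amplified by interference.

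## I. Introduction

Many distributed algorithms for power control and scheduling run a Markov chain whose stationary law is the Gibbs distribution of the network objective. They rest on two guarantees. First, on a fixed network the chain concentrates on optimal configurations as $\beta\to\infty$. Second, with power levels $\mathcal M$, its expected loss per link is at most $\beta^{-1}\log|\mathcal M|$. The second guarantee lets a designer choose a temperature without knowing the size of the network.

Each update needs messages from neighboring links, and these can be lost. Kwak and Shroff [1] compare two responses. Lazy SA (LSA) rejects a move if any message is missing. It keeps the Gibbs distribution but is slow. RSA replaces each missing value by a lower bound and proceeds. They show that RSA retains the first guarantee although its stationary law is biased, and they find the bias to be small in simulations.

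We ask whether RSA also retains the second guarantee. One might expect so, since its move probabilities are within a constant factor of those of ordinary SA, and this factor tends to one as drops become rare. The expectation turns out to be false. Our contributions are the following.

1. We give a ring of $n$ links on which the loss of RSA is at least $n-\log_2\beta-O(1)$ once $\beta\ge Cn$. A general upper bound shows that this exponential scale is the worst possible.
2. We give a ring of identical links on which the low-temperature and large-network limits do not commute. The effect persists at drop probability $e^{-\beta}$.
3. We combine these into one network on which no inverse temperature up to $2^{n/9}$ is good. On this network, the slow logarithmic cooling schedule needs doubly exponential time.

Section II reviews related work and Section III fixes the model. Section IV explains the source of the difficulty, and Section V states the results. Sections VI and VII discuss their scope and conclude. All proofs are in the Appendix.

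## II. Related Work

The size-independent guarantee for the Gibbs distribution underlies CSMA scheduling and Markov approximation [2], [3]. The analysis of RSA in [1] uses the recurrence orders of Connors and Kumar [4]. These record exponential orders in $\beta$ on a fixed state space and do not see constant factors in the transition probabilities. Our results concern the cumulative effect of those factors.

Message loss has also been studied for log-linear learning. Muralidharan, Yan and Mostofi [5] recover optimality on a fixed network when the loss probability is exponentially small in $\beta$. Brown, Borowski and Marden [6] show that a persistent communication failure can destroy optimality. The closest work on our question is by Akyol and Vasconcelos [7], for binary coordination games. With channel-averaged payoffs they obtain a Gibbs law and an $O(n/\beta)$ loss. With a single noisy observation per update, as in RSA, their chain is nonreversible, and they give a high-temperature expansion. We know of no earlier result that determines how the required temperature scales with network size in this regime. Time lower bounds for ordinary SA, such as [8], come from slow convergence, whereas the loss studied here is present in steady state.

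Several of our ideas come from statistical physics. Maes and Netočný [9], following Landauer, bound stationary probability ratios by the heat along self-avoiding paths. They show that these bounds are optimal when the rates on a state graph can be chosen freely. We do not have that freedom, because our rates are local and every constraint can be violated at bounded cost. That a weak local drive can act as a long-range potential is familiar from the ABC model [10], and segregation behind bottlenecks from disordered exclusion processes [11]. Our first construction is a weakly driven counter in the spirit of Bennett's Brownian computers [12]. The proofs combine Schnakenberg's entropy production formula [13] with path counting in the style of Jerrum and Sinclair [14].

## III. Preliminaries

### A. System model and objective

We use the model of [1]. Link $i$ chooses a power $x_i$ from a finite set $\mathcal M$ containing $0$. It obtains the rate $f_i(x)=c_i(\gamma_i(x))$, where $c_i$ is nondecreasing and

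$$\gamma_i(x)=\frac{g_{ii}x_i}{\sum_{j\ne i}g_{ji}x_j+n_0}.$$

All weights are one. The objective is $f=\sum_i f_i$, with maximum $f^*$. The power of link $i$ affects only itself and its neighbors $N_i$.

A **ring network** has links indexed modulo $n\ge7$, with $g_{ii}=g_{i-1,i}=1$, $g_{i+1,i}=g$, and all other gains zero. Thus $N_i=\{i-1,i+1\}$. Its power levels are $0$ and seven values in $(1,2]$. Its rate functions are step functions with values in $[0,c^{\max}]$. The levels and the numbers $g$, $n_0$, $c^{\max}$ are absolute constants, fixed in the Appendix.

### B. Annealing with lost messages

In each slot, a uniformly chosen link $i$ proposes a uniformly chosen new level. This defines a *move* $x\to y$. Put $\Delta_j=f_j(y)-f_j(x)$ and $\Delta=f(y)-f(x)$. Each neighbor $j$ sends $\Delta_j$, and each message is lost independently with probability $p$. If $S$ is the set of neighbors heard, RSA computes

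$$\Delta_{[S]}=\Delta_i+\sum_{j\in S}\Delta_j+\sum_{j\in N_i\setminus S}b^{ij}_{x_i,y_i}$$

and accepts with probability $\min\{1,e^{\beta\Delta_{[S]}}\}$.

We call the bounds **admissible** if $b^{ij}_{x_i,y_i}\le\Delta_j$ in every configuration and $b^{ij}_{x_i,y_i}=0$ for power decreases. The bounds proposed in [1] for the SINR model, namely $0$ for a decrease and $-c^{\max}$ for an increase, are admissible. So are the tightest valid bounds. Our results hold for every admissible choice.

Let $r(x,y)$ be the acceptance probability averaged over $S$, and let $q=(1-p)^{\max_i|N_i|}$. Then

$$q\min\{1,e^{\beta\Delta}\}\le r(x,y)\le\min\{1,e^{\beta\Delta}\}.\tag{1}$$

Let $\mu$ be the unique stationary distribution of RSA. We study the **gap**

$$G(\beta)=f^*-\mathbb E_\mu f.$$

For ordinary SA and for LSA, the stationary law is $\pi\propto e^{\beta f}$ and the gap is at most $n\beta^{-1}\log|\mathcal M|$.

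Throughout, we fix any $p_0<1$, assume $0<p\le p_0$, and put $\delta=-\log(1-p)$. The letter $C$ denotes a sufficiently large constant. It depends only on $p_0$, as do the constants implicit in $O(\cdot)$ and $\lesssim$.

## IV. The Challenge

### A. What comparison with ordinary SA gives

Inequality (1) and a standard entrywise perturbation argument [15] give the following bound.

**Proposition 1.** *On every network,*

$$G(\beta)\le\frac{n\log|\mathcal M|+|\mathcal M|^n\log(1/q)}{\beta}.$$

This recovers optimality as $\beta\to\infty$. However, the second term is proportional to the number of configurations. The issue is whether anything like it can occur when every link has only two neighbors.

### B. Message drops cause circulation

Consider one link with three levels, labeled $0,1,2$ from the highest power to the lowest, among which the objective is indifferent. Suppose that one neighbor is currently unaffected by the link. If this neighbor's message is lost during a decrease, RSA substitutes $0$, which is correct. If it is lost during an increase, RSA substitutes a negative number and almost always rejects.

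Increases are therefore slowed by a factor of about $1-p$ relative to decreases. The cycle $0\to1\to2\to0$ contains one increase, and its reversal contains two. So the link tends to rotate, and each turn is favored by a factor $e^{\delta}$.

This is negligible next to the factor $e^{-\beta}$ paid for losing one unit of objective. But if losing that unit allows more than $\beta/\delta$ turns elsewhere in the network, the chain will prefer to lose it.

## V. The Temperature That RSA Requires

### A. Exponential amplification

**Theorem 1.** *For every $n\ge7$ there is a ring network, independent of $p$, such that for all $\beta\ge Cn$,*

$$G(\beta)\ge n-\log_2(\beta/\delta)-11.$$

The ring works like a gear train. Interference couples consecutive links so that, up to a little slack, each must turn twice for one turn of its predecessor. Using up the slack of a coupling costs one unit of objective. At distance $k$ from the fast end, it also allows about $2^k$ turns. The chain therefore pays at every coupling for which $2^k\delta$ is much larger than $\beta$.

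The main difficulty is that the couplings can slip, since no move costs more than a constant. We show that the steady state produces very little entropy. It is then close enough to detailed balance that probabilities can be compared along exponentially long paths.

### B. Identical links

Theorem 1 says nothing about moderate $\beta$, where slips occur throughout a large network. The next result covers this regime.

**Theorem 2.** *There is one rate function with the following property. On the ring network in which every link uses it,*

$$\frac{G(\beta)}{n}=1+O(e^{-\beta})$$

*whenever $\beta\ge C$, $p\ge e^{-\beta}$ and $n\ge e^{21\beta}$.*

Together with Proposition 1, this gives, for every fixed $p\in(0,1)$,

$$\lim_{n\to\infty}\lim_{\beta\to\infty}\frac{G(\beta)}n=0,\qquad \lim_{\beta\to\infty}\liminf_{n\to\infty}\frac{G(\beta)}n=1.$$

Here the gear ratio is one. Thermal fluctuations create rare, long-lived pairs of links that cannot rotate. These cut the ring into segments, each held at one end and free at the other. A typical segment is much longer than $\beta/\delta$, yet short enough that it seldom slips. Its links jointly use up the slack in almost all of its couplings. As $\beta$ grows, the segments lengthen by themselves, so cooling does not remove the effect.

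### C. All temperatures, and annealing time

**Theorem 3.** *For every large $n$ there is a network of $n$ links, a disjoint union of ring networks, with the following property. For each $p\in(0,1)$ there are $c_p,\beta_p>0$ such that, when $n$ is large enough in terms of $p$,*

$$G(\beta)\ge c_pn\qquad\text{for all }0<\beta\le2^{n/9},$$

*and $G(\beta)\ge n/20$ for $\beta_p\le\beta\le2^{n/9}$.*

By Proposition 1, $\beta=9^n$ gives $G(\beta)=o(1)$ on every union of ring networks. Hence the worst-case inverse temperature needed for a small loss per link is $2^{\Theta(n)}$. For LSA it is a constant.

**Corollary 1.** *On the network of Theorem 3, run RSA from any state with the schedule $\beta(t)=(\log t)/d$, where $d\ge Cn$. Then*

$$f^*-\mathbb Ef(X(t))\ge c_pn-1\qquad\text{for }n^{Cn}\le t\le\exp(d\,2^{n/9}).$$

*With the same schedule, the expected loss of LSA is at most $1+nd\log 8/\log t$ for all $t\ge n^{Cn}$.*

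## VI. Discussion

These results are consistent with the annealing optimality established in [1], which concerns a fixed network. They show that this property can coexist with poor behavior at every subexponential value of $\beta$. Since multiplying all weights by $w$ has the same effect on the chain as multiplying $\beta$ by $w$, they also show that "sufficiently large weights" can mean exponentially large ones.

Theorem 2 can be read without reference to communication. It gives a one-dimensional, translation-invariant, finite-range system in which a relative change of $O(e^{-\beta})$ in the Metropolis rates changes the stationary energy per site by a constant.

The results are worst-case statements. The rate functions are designed for the purpose, and we have not optimized constants. The loss is additive, and the rates are of order $10^6$ to $10^7$ in the same units, so the relative loss is a very small constant. We make no claim about the conflict-graph model, the rate function $\log(1+\gamma)$, or schedules that cool too quickly to follow the stationary law.

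## VII. Conclusion

Substituting pessimistic bounds for lost messages preserves the zero-temperature limit of SA on each network. It does not preserve the guarantee that one temperature serves networks of all sizes. The inverse temperature needed for a small loss per link rises from a constant to $2^{\Theta(n)}$ in the worst case. On a ring of identical links, the loss per link can stay near one at every sufficiently low fixed temperature as the ring grows.

## References

[1] J. Kwak and N. B. Shroff. Simulated annealing for optimal resource allocation in wireless networks with imperfect communications. arXiv:1809.03032, 2018.

[2] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.*, 2010.

[3] M. Chen, S. C. Liew, Z. Shao and C. Kai. Markov approximation for combinatorial network optimization. *IEEE Trans. Inf. Theory*, 2013.

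[4] D. P. Connors and P. R. Kumar. Simulated annealing type Markov chains and their order balance equations. *SIAM J. Control Optim.*, 1989.

[5] A. Muralidharan, Y. Yan and Y. Mostofi. Binary log-linear learning with stochastic communication links. arXiv:1412.4166, 2014.

[6] P. N. Brown, H. P. Borowski and J. R. Marden. Are multiagent systems resilient to communication failures? arXiv:1710.08500, 2017.

[7] E. Akyol and M. M. Vasconcelos. Distributed learning over noisy communication networks. arXiv:2601.20723, 2026.

[8] Z. Chen, D. Mikulincer, D. Reichman and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

[9] C. Maes and K. Netočný. Heat bounds and the blowtorch theorem. arXiv:1207.1122, 2012.

[10] M. R. Evans, Y. Kafri, H. M. Koduvely and D. Mukamel. Phase separation in one-dimensional driven diffusive systems. *Phys. Rev. Lett.*, 1998.

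[11] G. Tripathy and M. Barma. Driven lattice gases with quenched disorder: exact results and different macroscopic regimes. *Phys. Rev. E*, 1998.

[12] C. H. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.

[13] J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.*, 1976.

[14] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[15] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 1993.

## Appendix

Write $\varepsilon=e^{-\beta}$ and $J(x,y)=\mu(x)r(x,y)$. The *flux* of a set of moves is the sum of $J$ over that set. Probabilities and expectations refer to $\mu$ unless stated otherwise. Since all proposals are equally likely, stationarity gives

$$\sum_{x\to y}J(x,y)\big(\Phi(y)-\Phi(x)\big)=0\quad\text{for every function }\Phi.\tag{2}$$

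In particular, the fluxes into and out of an event are equal. Also, if $\Phi$ is integer-valued and changes by $O(1)$ in each move, the fluxes that raise and lower $\Phi$ agree up to a constant factor. We refer to these facts as *balance*.

### A. Proof of Proposition 1

By the Markov chain tree theorem (see [9, Eq. (3)]), the stationary probability of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the tree. A tree has fewer than $|\mathcal M|^n$ edges, so (1) gives $\mu(x)\le q^{-|\mathcal M|^n}\pi(x)$. Hence

$$\beta(f^*-f(x))\le-\log\pi(x)\le-\log\mu(x)+|\mathcal M|^n\log(1/q).$$

Average over $\mu$, whose entropy is at most $n\log|\mathcal M|$. ∎

### B. Three lemmas

We name the seven positive levels by *symbols*, with ranks $\mathrm{rk}(a)\in\{1,\dots,7\}$ increasing with power. A link at level zero is *off*. From now on, the numeral $0$ may be the name of a symbol, and does not mean off.

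*Bond* $i$ is the pair of links $(i-1,i)$. Given penalties $\psi_i$ on pairs of symbols, put $H(x)=\sum_i\psi_i(x_{i-1},x_i)$. A move at $i$ is *regular* if links $i-2,\dots,i+2$ are on before and after it. Its *cost* is the change in $\psi_i+\psi_{i+1}$. Its *sign* $s$ is $+1$ if it lowers the power and $-1$ otherwise. Set $W=224$, $A=56W$ and $B=500A$.

**Lemma 1.** *Suppose $0\le\psi_i\le W$, and $\psi_i(a,a)$ is nonincreasing in $\mathrm{rk}(a)$. There is a ring network, with $c_i$ determined by $\psi_i$, such that:*

*(a) Turning a link on raises $f$ by at least $W$. When all links are on, $f=nB-H$.*

*(b) For a regular move, $-\Delta$ equals the cost, and*

$$\log\frac{r(x,y)}{r(y,x)}=\beta\Delta+\delta s+O(\varepsilon^W).\tag{3}$$

*Proof.* Let $\nu(a)=2^{\mathrm{rk}(a)-1}$, and give symbol $a$ the power $P_a=2^{\nu(a)/64}$. The differences $\nu(a')-\nu(a)$ with $a\ne a'$ are distinct nonzero integers. If $(x_{i-1},x_i,x_{i+1})=(a,a',a'')$ and $a'$ is on, then

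$$\gamma_i=\frac{P_{a'}}{P_a+gP_{a''}+n_0}.$$

First take $g=0$ and fix a small $n_0>0$. The 56 resulting values are distinct. Those with $a$ on are ordered by $\nu(a')-\nu(a)$, and the seven with $a=a'$ are ordered among themselves by rank. Those with $a$ off are the largest. Now fix $g>0$ so small that each value splits into a cluster of eight, with the clusters in the same order. Within a cluster, the largest value has $a''$ off.

For $a$ on, assign the rate

$$B+A\big(\nu(a')-\nu(a)\big)-\psi_i(a,a')+7W\big(7-\mathrm{rk}(a)\big)\mathbf 1\{a''\text{ off},\ a\ne a'\}.$$

The last two terms together lie in $[-W,42W]$, an interval shorter than $A$. With the hypothesis on $\psi_i(a,a)$, this shows that the rate is nondecreasing in $\gamma_i$. It lies in $[B-64A,B+64A]$. To the 56 values with $a$ off, assign $B+65A,\dots,B+120A$ in increasing order. Set $c_i(0)=0$, extend $c_i$ to a nondecreasing step function, and put $c^{\max}=B+120A$.

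Turning a link on gains at least $436A$ for that link and loses at most $184A$ for each neighbor. When all links are on, the $\nu$ terms cancel around the ring. This proves (a). In a regular move, $\Delta_{i-1}=0$ and the $\nu$ terms in $\Delta_i+\Delta_{i+1}$ cancel. So $-\Delta$ is the cost, and $|\Delta|\le2W$.

We next compare the bounds with the true values in a regular move.

For a decrease, both bounds are zero. The bound for $i-1$ is exact, while $\Delta_{i+1}\ge A-W\ge5W$.

For an increase, put $\eta=\nu(y_i)-\nu(x_i)$. In a configuration with link $i-2$ off and link $i-1$ on, the same change of level gives $\Delta_{i-1}\le-A$. In one with link $i+2$ off and link $i+1$ at a symbol other than $x_i,y_i$, it gives $\Delta_{i+1}\le-A\eta-6W$. Admissible bounds are at most these values. In the regular move, $\Delta_{i-1}=0$ and $\Delta_{i+1}\ge-A\eta-W$.

Thus the message from $i-1$ is irrelevant in a decrease, and every other loss gives $\Delta_{[S]}\le\Delta-5W\le-3W$. Since $\min\{1,e^{\beta\Delta}\}\ge\varepsilon^{2W}$, we get

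$$r(x,y)=(1-p)^{k}\min\{1,e^{\beta\Delta}\}(1+\theta),\qquad0\le\theta\le\varepsilon^W/q,$$

with $k=1$ for a decrease and $k=2$ for an increase. This proves (3). ∎

In both constructions, $\psi_i=K\kappa_i+\psi_i^0$, where $\kappa_i$ takes values in $\{0,1,2\}$, $0\le\psi_i^0\le\sigma$, and $2\sigma<K\le W$. Bond $i$ is *broken* if one of its links is off or $\kappa_i>0$. A move at $i$ is *clean* if none of the bonds $i-3,\dots,i+3$ is broken before or after it. Clean moves are regular.

**Lemma 2.** *Suppose that whenever links $i-1,i,i+1$ are on and $\kappa_i>0$, some other symbol at $i$ lowers $\kappa_i+\kappa_{i+1}$. Then the expected number of broken bonds and the flux of moves that are not clean are both $O(n\varepsilon^{K-2\sigma})$.*

*Proof.* By (1) and Lemma 1(a), the flux that turns links off is at most $n\varepsilon^W$, and turning a link on has $r\ge q$. By balance, the expected number of off links is $O(n\varepsilon^W)$. The same bound follows for the flux of irregular moves.

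Let $Z$ be the sum of $\kappa_i$ over bonds with both links on. A regular move that raises $Z$ costs at least $K-2\sigma$. So the flux raising $Z$, and hence the flux lowering $Z$, is $O(n\varepsilon^{K-2\sigma})$. Each bond $i$ with $\kappa_i>0$ and links $i-2,\dots,i+2$ on supplies a move at $i$ that lowers $Z$ and has $r\ge q$. This bounds the expected number of broken bonds.

A move that is not clean either starts near a broken bond, turns a link off, or raises $Z$. Each class has flux $O(n\varepsilon^{K-2\sigma})$. ∎

We measure the failure of detailed balance by

$$\xi(x,y)=\big|\sqrt{J(x,y)}-\sqrt{J(y,x)}\big|,\qquad D=\sum_{x\to y}\xi(x,y)^2.$$

**Lemma 3.** *(a) For every function $U$, we have $D\le\sum_{x\to y}J(x,y)R(x,y)$, where*

$$R(x,y)=\log\frac{r(x,y)}{r(y,x)}-\beta\Delta-\delta\big(U(y)-U(x)\big).$$

*(b) For a path of moves $x^0,\dots,x^T$, let $\rho_t=\prod_{k<t}r(x^k,x^{k+1})/r(x^{k+1},x^k)$. Then*

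$$\mu(x^0)\le\frac{2\mu(x^T)}{\rho_T}+2T\sum_{t<T}\frac{\xi(x^t,x^{t+1})^2}{\rho_t\,r(x^t,x^{t+1})}.$$

*Proof.* (a) Summing the inequality $v\log(v/w)\ge2v-2\sqrt{vw}$ gives

$$D\le\sum_{x\to y}J(x,y)\log\frac{J(x,y)}{J(y,x)}.$$

Now add (2) with $\Phi=\log\mu-\beta f-\delta U$.

(b) The definition of $\xi$ gives

$$\sqrt{\frac{\mu(x^t)}{\rho_t}}\le\sqrt{\frac{\mu(x^{t+1})}{\rho_{t+1}}}+\frac{\xi(x^t,x^{t+1})}{\sqrt{\rho_t\,r(x^t,x^{t+1})}}.$$

Sum over $t$, square, and apply Cauchy–Schwarz. ∎

By (1), every move on a ring satisfies $|R(x,y)|\lesssim1+|U(y)-U(x)|$.

### C. Proof of Theorem 1

**Construction.** The symbols are the residues modulo 7, in the order $0,6,5,1,2,3,4$ from highest power to lowest. Define digits $z_i\in\{0,\dots,6\}$ by

$$z_1\equiv x_1-5,\qquad z_i\equiv x_i-2x_{i-1}\ \ (2\le i\le n-1),\qquad z_n\equiv x_n-x_{n-1}.$$

Let $\kappa_i=2\cdot\mathbf 1\{z_i>2\}$ for $i<n$, and $\kappa_n=\mathbf 1\{z_n>1\}$. Let $\psi^0_i=\mathbf 1\{z_i=2\}$ for $2\le i\le n-1$, and $\psi^0_1=\psi^0_n=0$. Take $K=10$ and $\sigma=1$.

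From highest power to lowest, the diagonal penalties are $0,0,0,20,20,20,20$ on bond 1. They are $0,0,1,20,20,20,20$ on the middle bonds, and zero on bond $n$. So Lemma 1 applies. All digits can be zero, so $f^*=nB$.

For $i\le n-2$, the residue of $2z_i+z_{i+1}$ does not depend on $x_i$. Every residue has the form $2z+z'$ with $z,z'\in\{0,1,2\}$, so some $x_i$ makes $\kappa_i=\kappa_{i+1}=0$. For $i\in\{n-1,n\}$ with $\kappa_i>0$, setting $z_i=0$ lowers $\kappa_i+\kappa_{i+1}$. So Lemma 2 applies. Call a configuration *valid* if it has no broken bond. Invalid configurations have probability $O(n\varepsilon^8)$.

**Bounding $D$.** For a valid configuration, define integer heights by

$$h_1=5+z_1,\qquad h_i=2h_{i-1}+z_i\ \ (2\le i\le n-1),\qquad h_n=h_{n-1}+z_n.$$

Then $h_i\equiv x_i\pmod7$ and $h_i=O(2^n)$.

Consider a move between valid configurations. At $i\le n-2$, it preserves the integer $2z_i+z_{i+1}\in[0,6]$. At $n-1$, it preserves the integer $z_{n-1}+z_n\in[0,3]$. At $n$, it flips $z_n$. In each case it changes $h_i$ by $\pm1$ and no other height.

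Let $u(0)=0$, and let $u(h+1)-u(h)$ be the sign of the change of symbol $h\to h+1$. Over one period these signs are $+,+,+,+,-,-,-$. Hence

$$0\le u(h)-h/7\le4.\tag{4}$$

Take $U=\sum_iu(h_i)$ on valid configurations and $U=0$ elsewhere. By (3), $R=O(\varepsilon^W)$ for moves between valid configurations. By balance, the other moves have flux $O(n^2\varepsilon^8)$, and they satisfy $|R|\lesssim n2^n$. For $\beta\ge Cn$, Lemma 3(a) gives $D\le\varepsilon^7$.

**A long path.** Put $j^*=n-\log_2(\beta/\delta)-8$. Since $\beta\ge\delta$, we have $j^*\le n-8$. Let $x^0$ be valid, with $z_j\ne2$ for some $2\le j\le j^*$.

To *advance* a link is to raise its height by one. For $j\le i\le n-2$, this is possible when $z_i\le1$ and $z_{i+1}=2$. It changes these digits to $z_i+1$ and $0$, and we call it a *carry*. Repeat the following until $z_j=z_{j+1}=z_{j+2}=2$.

- If a carry is possible, make one.
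- Otherwise, the 2's among $z_j,\dots,z_{n-1}$ form an initial run of length at most two, so $z_{n-1}\le1$. Advance link $n-1$ if $z_n=1$, and link $n$ if $z_n=0$.

Heights only increase, so the path is self-avoiding and stops after $T\le7^n$ moves. A carry does not increase the number of 2's among $z_j,\dots,z_{n-1}$, and after any other move this number is at most three. Hence $H(x^t)\le H(x^0)+3$. Every move costs at most one, so $r\ge q\varepsilon$ along the path.

Let $a_i$ be the number of advances of link $i$. Then $a_j\ge1$. For $j\le i\le n-2$, the net change of $z_{i+1}$ is $a_{i+1}-2a_i$. It is nonnegative for $i=j,j+1$, so $a_{j+2}\ge4$. It is always at least $-2$, so $a_{i+1}-2\ge2(a_i-2)$. Therefore

$$T\ge a_{n-1}\ge2^{n-j-2}\ge64\beta/\delta.$$

By (3) and (4), for $\beta\ge Cn$,

$$\log\rho_t\ge-3\beta+\delta(t/7-4n)-O(7^n\varepsilon^W)\ge-4\beta+\delta t/7.$$

In particular, $\rho_t\ge\varepsilon^4$ and $\rho_T\ge\varepsilon^{-5}$. Lemma 3(b) gives

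$$\mu(x^0)\lesssim\varepsilon^5+7^n\varepsilon^{-5}D\lesssim7^n\varepsilon^2.$$

There are at most $7^n$ such configurations $x^0$. So for $\beta\ge Cn$, with probability at least $1-\varepsilon$, the configuration is valid and $z_j=2$ for all $2\le j\le j^*$. On this event, $f^*-f\ge j^*-2$. Since $n\varepsilon\le1$, we obtain $G(\beta)\ge j^*-3$. ∎

### D. Proof of Theorem 2

**Construction.** From highest power to lowest, the symbols are the *colors* $0,1,2$, the *pins* $0^*,1^*,2^*$, and $L$. Pins and $L$ are *markers*. The symbol $2^*$ serves only to bring the number of symbols to seven. Every bond uses the table below. A digit is the right symbol minus the left symbol modulo 3, with stars ignored.

| Left symbol | Right symbol | Name | Penalty |
|---|---|---|---|
| color or pin | color, with digit $z\in\{0,1\}$ | digit bond | $z$ |
| color or pin | $L$ | end bond | 0 |
| $L$ | $0^*$ or $1^*$ | anchor | 5 |
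| $L$ | color | soft | 56 |
| color | $0^*$ or $1^*$ | soft | 56 |
| all other pairs | | hard | 224 |

The diagonal penalty is 0 for colors and 224 for markers. So Lemma 1 applies, and $f^*=nB$.

Every residue modulo 3 is a sum of two numbers in $\{0,1\}$. This gives the following property.

**(F)** For any symbols at $i\pm1$, there is a color at $i$ such that bond $i$ has penalty at most 1 unless $x_{i-1}=L$, and bond $i+1$ has penalty at most 1 unless $x_{i+1}$ is a pin.

The exceptional bonds are soft, except that a bond ending in $2^*$ is hard for every left symbol. Hence Lemma 2 applies, with $\kappa_i$ the indicator of a hard bond, $K=224$ and $\sigma=56$. The law $\mu$ is rotation invariant. So each bond is broken with probability $O(\varepsilon^{112})$, and the moves at any given link that are not clean have flux $O(\varepsilon^{112})$.

A bond is *good* if it is neither broken nor soft. A move is *good* if it is clean and its two bonds are good before and after it.

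**Step 1: soft bonds and anchors are rare.** Let $Y$ be the number of markers minus the number of anchors, and consider clean moves.

Replacing a marker by a color cannot raise $Y$. Replacing one pin by another preserves $Y$. So does a change between $L$ and a pin, because cleanliness then forces both neighbors to be colors. Thus a clean move raises $Y$ only if it replaces a color by a marker without forming an anchor. Before such a move the two penalties sum to at most 2, and afterward one bond is soft. The cost is at least 54, so the total flux raising $Y$ is $O(n\varepsilon^{54})$.

Given a soft bond with no broken bond nearby, (F) lets us replace its marker by a color at negative cost. This lowers $Y$, and different soft bonds give different moves. By balance,

$$\mathbb E[\#\text{soft bonds}]\lesssim n\varepsilon^{54}.$$

It follows that moves which start next to a soft bond have flux $O(n\varepsilon^{54})$. By balance, so do moves which raise the number of soft bonds. Therefore

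$$\text{the flux of moves that are not good is }O(n\varepsilon^{54}).\tag{5}$$

Given an anchor with no broken bond nearby, removing the star from its pin costs 51 and raises the number of soft bonds. Comparing fluxes gives

$$\mathbb E[\#\text{anchors}]\lesssim n\varepsilon^{3}.\tag{6}$$

**Step 2: long windows contain anchors.** A window $I$ of $\Lambda$ consecutive bonds is *proper* if all its bonds are good and at least one is an anchor. We claim that, for $10\le\Lambda\le2\varepsilon^{-20}$,

$$\mathbb P(I\text{ is not proper})\lesssim\varepsilon^{-6}/\Lambda.\tag{7}$$

Let $\mathcal A$ be the event that $I$ has no anchor. Adjacent bonds cannot both be anchors. So a move into $\mathcal A$ destroys the only anchor in $I$, and each state has at most 14 such moves. If the move is clean, it turns the anchor into a soft bond and costs at least 50. The flux into $\mathcal A$, and hence out of it, is $O(\varepsilon^{50}+\Lambda\varepsilon^{112})=O(\varepsilon^{50})$.

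Call bond $j$ *ready* if $x_{j-1}=L$ and $x_{j-2},x_j,x_{j+1},x_{j+2}$ are colors. One of $0^*,1^*$ forms a digit bond with $x_{j+1}$. So a ready bond can be made an anchor by a regular move of negative cost.

Let $\mathcal A'\subseteq\mathcal A$ be the event that $I$ also has no ready bond. Every state in $\mathcal A\setminus\mathcal A'$ has a move out of $\mathcal A$ with $r\ge q$. Hence $\mu(\mathcal A\setminus\mathcal A')\lesssim\varepsilon^{50}$. A move from $\mathcal A\setminus\mathcal A'$ into $\mathcal A'$ must change one of the five links that define the first ready bond. So the total flux into $\mathcal A'$ is $O(\varepsilon^{50})$.

Now suppose that $x\in\mathcal A$ and all bonds of $I$ are good. Then $x\in\mathcal A'$. All inner links of $I$ carry colors, since a marker between two good bonds belongs to an anchor. At each of at least $\Lambda-7$ of these links, a change to $L$ is regular, costs at most 56, and creates a ready bond in $I$. By balance, such states have total probability $O\big(\varepsilon^{50}/(\Lambda\varepsilon^{56})\big)$.

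Finally, some bond of $I$ fails to be good with probability $O(\Lambda\varepsilon^{54})$, which is $O(\varepsilon^{-6}/\Lambda)$. This proves (7).

**Step 3: bounding $D$.** Take $\Lambda=\lceil\varepsilon^{-20}\rceil$. Call link $i$ *tied* if there is an anchor $j$ with $0\le i-j<\Lambda$ such that bonds $j+1,\dots,i$ are digit bonds. This $j$ is unique. The height $h_i$ is the value of the pin $x_j$ plus $z_{j+1}+\dots+z_i$. Modulo 3, it equals the value of $x_i$.

If the window of length $\Lambda$ ending at bond $i$ is proper and $x_i\ne L$, then $i$ is tied. To see this, take the last anchor in the window, and note that a good bond which follows an end bond is an anchor.

When both bonds at link $i$ are good, $x_i=L$ exactly when $x_{i+1}$ is a pin, and $x_i$ is a pin exactly when $x_{i-1}=L$. So a good move replaces a color by a color, or exchanges $0^*$ and $1^*$. It preserves the set of tied links. At a tied link it changes that link's height by $\pm1$, and the next digit, if there is one, changes by $\mp1$. No other height changes. At an untied link it changes no height.

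Let $u(0)=0$, with increments $u(h+1)-u(h)=+1,+1,-1$ for $h\equiv0,1,2\pmod3$. These are the signs of the corresponding moves. Put $U=\sum_{i\text{ tied}}u(h_i)$. There are three kinds of moves.

- Good moves at tied links have $R=O(\varepsilon^W)$, by (3).
- Good moves at untied links have $R=O(1)$. By (7), their flux is $O(n\varepsilon^{-6}/\Lambda)$.
- Any other move changes $O(\Lambda)$ terms of $U$, each by $O(\Lambda)$. So $R=O(\Lambda^2)$, and (5) bounds the flux.

Lemma 3(a) gives

$$D\lesssim n\big(\varepsilon^W+\varepsilon^{-6}/\Lambda+\Lambda^2\varepsilon^{54}\big)\lesssim n\varepsilon^{14}.\tag{8}$$

**Step 4: runs with many zeros are rare.** A *run* is a maximal sequence of consecutive digit bonds. Put $\ell=\lceil11\beta/\delta\rceil$. Since $\delta\ge p\ge\varepsilon$, we have $\ell\lesssim\varepsilon^{-2}$. Let $F_k$ be the event that bond $k+2$ is an anchor and that a run ending at bond $k$ has at least $\ell+4$ zero digits. We show that

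$$\sum_k\mu(F_k)\lesssim n\varepsilon^8.\tag{9}$$

To advance a link is to add one to its color. Inside the run, an advance at $i$ changes $(z_i,z_{i+1})$ from $01$ to $10$ at cost zero. An advance at $k$ changes $z_k$ from 0 to 1 at cost one. From $x^0\in F_k$ we build a path in two stages.

First, make the last three digits $111$, using a fixed rule with at most six advances at links $k-2,k-1,k$. The total cost is at most three.

Second, regard these three digits as a block, and move the block to the left until it has passed $\ell$ zeros. Passing a one needs no move. Passing a zero takes three advances:

$$0111\to1011\to1101\to1110.$$

The three advanced links start with three different colors, so the signs of these moves sum to one. The first digit of the run is never changed, so all moves are regular.

The path has length $T\le3\ell+6$, and each of its moves has $r\ge q\varepsilon$. By (3),

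$$\rho_t\gtrsim\varepsilon^3,\qquad\rho_T\gtrsim\varepsilon^3e^{\delta\ell}\ge\varepsilon^{-8}.$$

Each move $x\to y$ is used $O(1)$ times over all pairs $(k,x^0)$. Indeed, $k+1$ is the first link carrying $L$ to the right of the changed link. In the first stage, $x^0$ differs from $x$ only at $k-2,k-1,k$. In the second stage, there are at most three choices for the position of the block. Returning the block to the end of the run recovers the state after the first stage, which leaves $O(1)$ choices for $x^0$. No path repeats a state.

Similarly, for fixed $k$, each final state comes from $O(1)$ initial states, because the block lies immediately to the left of the $\ell$-th zero from the right. Summing Lemma 3(b) over $(k,x^0)$ and using (8) gives

$$\sum_k\mu(F_k)\lesssim n\varepsilon^8+\ell\varepsilon^{-4}D\lesssim n\varepsilon^8.$$

**Step 5: almost all digits are one.** Let $\Lambda'=\lceil\varepsilon^{-7}\rceil$. Call a bond *typical* if the two windows of length $\Lambda'$ that begin and end at it are both proper. By (7), a bond is atypical with probability $O(\varepsilon)$.

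A typical end bond is followed by an anchor. A typical digit bond lies in a run of length at most $2\Lambda'$, which is followed by an end bond and then an anchor. If this run ends at $k$ and $F_k$ fails, it has at most $\ell+3$ zeros.

Let $V$ count all bonds other than digit bonds with digit one. By (6) and (9),

$$\mathbb EV\lesssim n\varepsilon+\ell\,\mathbb E[\#\text{anchors}]+\Lambda'\sum_k\mu(F_k)\lesssim n\varepsilon.$$

At most $V$ links are off. Turning them on changes $f$ by $O(V)$ and leaves the other $n-V$ bonds unchanged. By Lemma 1(a), $f^*-f=n+O(V)$. Taking expectations proves the theorem. ∎

### E. Proof of Theorem 3

Given $p$, take $p_0=p$. On a disjoint union, the stationary law is the product of the stationary laws of the parts, so their gaps add.

Let $m_1=\lfloor n/4\rfloor$, $m_2=\lceil4\log_2m_1\rceil$ and $m_3=\lceil4\log_2m_2\rceil$. For $k=1,2,3$, take $\lfloor m_1/m_k\rfloor$ copies of the ring of Theorem 1 with $m_k$ links. Put the remaining links, of which there are at least $n/4$, in a ring as in Theorem 2. This network does not depend on $p$.

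For large $n$, a ring of size $m_k$ has gap at least $m_k/4$ when $Cm_k\le\beta\le2^{m_k/2}$. So group $k$ contributes at least $n/20$ on this interval. Choose $\beta_p\ge\log(1/p)$ large enough. By Theorem 2, the last ring contributes at least $n/8$ when $\beta_p\le\beta\le\frac1{21}\log(n/4)$. For large $n$,

$$\tfrac1{21}\log(n/4)\ge Cm_3,\qquad2^{m_3/2}\ge m_2^2\ge Cm_2,\qquad2^{m_2/2}\ge m_1^2\ge Cm_1.$$

Hence the four intervals cover $[\beta_p,2^{n/9}]$.

It remains to treat $\beta\le\beta_p$. A move that turns a link off has $\Delta_{[S]}\ge-c^{\max}$. By balance, each link is off with probability at least $e^{-\beta_pc^{\max}}/8$. Lemma 1(a) then gives $G(\beta)\ge nWe^{-\beta_pc^{\max}}/8$. ∎

### F. Proof of Corollary 1

Fix $t\ge n^{Cn}$, and put $\beta=\beta(t)$ and $w=\lfloor t^{1/3}\rfloor$. Any state can be reached from any state in exactly $2n$ moves, by changing each link twice. Since $|\Delta|\le3c^{\max}$, inequality (1) shows that every $2n$-step transition probability at this $\beta$ is at least

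$$\left(\frac{q\,e^{-3\beta c^{\max}}}{7n}\right)^{2n}\ge t^{-1/8}.$$

Here we used $d\ge Cn$ and $t\ge n^{Cn}$. So after $w$ steps at fixed $\beta$, the total variation distance from stationarity is at most $(1-t^{-1/8})^{\lfloor w/(2n)\rfloor}\lesssim t^{-1/3}$.

For $v\le0$ and $0<\beta'\le\beta$, we have $|e^{\beta v}-e^{\beta'v}|\le(\beta-\beta')/\beta'$. Thus each of the last $w$ annealing kernels before time $t$ differs from the kernel at $\beta$ by $O(w/t)$ in total variation. The law of $X(t)$ is therefore within $O(t^{-1/3})$ of the stationary law at $\beta(t)$.

Since $0\le f\le nc^{\max}$, the expected loss at time $t$ is within one of the stationary gap. For RSA, apply Theorem 3. The same argument applies to LSA, which also satisfies (1) and whose stationary gap is at most $n\log8/\beta(t)$. ∎
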